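# The curse of memory for finite linear filters: with bounded input and readout weights, only resonance is unavoidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Zucchet and Orvieto showed that linear recurrent networks become more sensitive to their parameters as their memory lengthens. Many networks compute the same input–output map, so we ask how much of this curse of memory the map itself imposes. We answer for scalar filters $g$ of finite length and unit norm, driven by white Gaussian noise. Sensitivity is the mean squared gradient of the output with respect to the parameters. Among networks of any width and activation whose input and readout weights have norm at most 2, the least sensitivity is within universal constant factors of $\|g*g\|^2+(\sum_k g_k)^2$. This quantity measures resonance and is unchanged when the filter is delayed. ReLU networks attain it. They lose at most a polylogarithmic factor when their width is linear in the filter length and their recurrent matrix is bounded. Among linear networks, the least sensitivity to the recurrent weights is instead equivalent to a squared Triebel–Lizorkin norm of the transfer function. A delay of $T$ steps thus costs at least $(T+1)^2$ in every linear network, and $O(1)$ in a suitable ReLU network.

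---

A recurrent neural network (RNN) reuses its weights at every step, so a small change in them acts many times on what the network remembers. Zucchet and Orvieto [1] quantified this effect in linear networks. They found that gradients grow with the length of the memory even when the dynamics is stable, and called this the curse of memory. They also remarked that their tools were unlikely to reach more general networks without substantial changes.

Their analysis starts from a network. Their teacher–student task, however, only prescribes a filter, and leaves the student free to choose how to compute it. The student could be wide, non-normal or nonlinear. We therefore ask: *how sensitive is the least sensitive network that computes a given filter?*

Section 1 fixes the setting and reviews earlier work. Section 2 answers the question for linear networks, up to universal constants. Section 3 proves a lower bound for every activation function, in terms of the size of the input and readout weights. Section 4 matches this bound with ReLU networks, for finite filters and white Gaussian inputs. The two answers differ in kind. A linear network pays for how long it waits, whereas the best nonlinear network pays only for how strongly the filter concentrates on a few frequencies.

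## 1 The curse of memory

We consider networks with parameters $\theta=(W,u,b,c)$, a fixed initial state $h_0$, and dynamics

$$h_t=\sigma(Wh_{t-1}+ux_t+b),\qquad y_t=c^\top h_t. \tag{1}$$

Norms are Euclidean or Frobenius unless marked otherwise. The letter $C$ denotes universal constants, which may change from line to line. We work in the following setting.

a) **White inputs.** The $x_t$, $t\ge1$, are independent standard Gaussian scalars, and $x_t=0$ for $t\le0$.

b) **Linear teachers.** A network *computes* a real filter $g=(g_k)_{k\ge0}$ if $y_t=\sum_kg_kx_{t-k}$ for all $t\ge0$ and all input sequences. We write $G(z)=\sum_kg_kz^k$.

c) **Sensitivity at the output.** We assume that $y_N$ is almost surely differentiable in $\theta$ at the horizons $N$ under consideration, and set
$$S=\liminf_{N\to\infty}\mathbb E\|\mathrm d_\theta y_N\|^2 .$$
We define $S_W$ and $S_b$ in the same way, using only the derivatives in $W$ or in $b$.

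The expectation in c) is the trace of the Gauss–Newton matrix of the squared loss at step $N$. This matrix is the Hessian at optimality studied in [1]. We measure sensitivity at the output because the task does not prescribe the hidden state. For the single neuron $y_t=h_t=\lambda h_{t-1}+x_t$, the calculation in [1] gives $S_W=(1+\lambda^2)/(1-\lambda^2)^3$.

The closest earlier work is in digital filter design, where the sensitivity of a linear network is known as its $L_2$-sensitivity. Its minimization over realizations goes back to Yan and Moore [2] and Gevers and Li [3]. This literature provides iterative algorithms [4], and closed forms in special cases such as second-order filters [5]. Recently, Kamber and Parhi [6] derived a formula for the top Hessian eigenvalue at a given global minimum of a linear RNN. We know of no earlier characterization of the least sensitivity with constants independent of the order, and of none that covers nonlinear networks.

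Other work reduces sensitivity by reparametrizing the weights [7, 8]. We keep the plain parameters of (1). The term "curse of memory" also has an older meaning in approximation theory, where it concerns which targets can be approximated efficiently or stably [9, 10, 11].

## 2 The price of linearity

In this section, $\sigma$ is the identity, $b=h_0=0$, and $W$ has spectral radius below one. Complex weights are allowed. The treatment of dense matrices in [1] assumes that the eigenvalues stay apart, which leaves open whether Jordan blocks or strongly non-normal matrices can do better.

Let $S_{\rm lin}(g)$ be the infimum of $S_W$ over all linear networks, of any width, that compute $g$. Put $F(z)=zG(z)$, let $\zeta$ be uniform on the unit circle, and define

$$D(g)=g_0^2+g_1^2+\mathbb E_\zeta\Big[\Big(\int_0^1(1-r)\,|F'''(r\zeta)|\,\mathrm dr\Big)^2\Big].$$

This is the square of a standard norm on the analytic Triebel–Lizorkin space $F^1_{2,1}$.

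**Theorem 1.** *For every filter $g$ of finite length,*

$$S_{\rm lin}(g)\ge\sum_k(k+1)^2g_k^2\qquad\text{and}\qquad C^{-1}D(g)\le S_{\rm lin}(g)\le C\,D(g).$$

*Moreover, there are complex diagonal networks whose filters converge to $g$ in $\ell^2$ and which satisfy $S_W\le C\,D(g)$. Here $S_W$ includes the derivatives in the off-diagonal entries.*

The proof is in Appendix B.2. Its upper bound uses integral representations of the kind found in the theory of trace-class Hankel operators [12, 13].

**Connectivity gains at most a constant.** If an arbitrarily small approximation error is allowed, complex diagonal networks come within a universal factor of every exact linear realization.

**Time scales add up coherently.** The first, elementary bound does not always have the right order. If $g_{2^j}=2^{-j}$ for $1\le j\le n$ and all other coefficients vanish, it is of order $n$, whereas $D(g)$ is of order $n^2$.

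## 3 What no activation function can remove

### 3.1 Intuition

A nonlinear network might detect and repair some changes in its weights. Other changes look exactly like a change of input. Replacing $W$ by $W+\eta uc^\top$ has the same effect as replacing $x_t$ by $x_t+\eta y_{t-1}$. Replacing $b$ by $b+\eta u$ has the same effect as adding $\eta$ to every input. The teacher dictates the response in both cases. The first is the classical feedback loop, with transfer function $G/(1-\eta zG)$.

This leads us to define the *resonance* of a filter:

$$R(g)=\|g*g\|^2+\Big(\sum_kg_k\Big)^2=\mathbb E_\zeta|G(\zeta)|^4+|G(1)|^2 .$$

It depends only on the modulus of the frequency response, so a delay does not change it. If $\|g\|=1$, then $R(g)\ge1$.

### 3.2 Exact and approximate students

**Theorem 2.** *Let a network (1), of any width and activation, compute a nonzero summable filter $g$. Then*

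$$S_W\ge\frac{\|g*g\|^2}{\|u\|^2\|c\|^2}\qquad\text{and}\qquad S_b\ge\frac{(\sum_kg_k)^2}{\|u\|^2}.$$

For $g_k=\lambda^k$, we have $\|g*g\|^2=(1+\lambda^2)/(1-\lambda^2)^3$. The single neuron of [1] therefore has exactly the least $S_W$ among all networks with $\|u\|\|c\|\le1$ that compute its filter.

A small error in the output does not imply a small error in its derivatives. Approximate students thus need a separate argument.

**Theorem 3.** *Let $\|g\|=1$ and $y_t^*=\sum_kg_kx_{t-k}$. Let a network (1) with a Lipschitz activation satisfy $\mathbb E(y_t-y_t^*)^2\le\varepsilon^2\le1$ for $0\le t\le N$. Then*

$$\|u\|\,\|c\|\,\big(\mathbb E\|\mathrm d_Wy_N\|^2\big)^{1/2}\ \ge\ e^{-1/2}\Big(\sum_{k\le N-2}(g*g)_k^2\Big)^{1/2}-6\varepsilon\sqrt N .$$

For example, the normalized moving average of length $T$ has $\|g*g\|^2\ge2T/3$. An error $\varepsilon\le0.02$ on sequences of length $N=2T$ already forces $\|u\|^2\|c\|^2\,\mathbb E\|\mathrm d_Wy_N\|^2\ge T/10$.

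Both theorems are proved in Appendix B.3. The only structural fact they use is that $W$, $b$ and $x_t$ enter through $Wh_{t-1}+ux_t+b$. They therefore also hold for LSTMs with a linear readout, after stacking the weights of the gates.

## 4 Removing the rest of the curse

### 4.1 Intuition

The derivative in a weight is a backward signal multiplied by a forward activity. In a linear delay line, this product is of order one at every stage. Rescaling a neuron shrinks one factor and enlarges the other.

We avoid this by splitting each input into a lattice point and a tiny remainder. The remainder travels along a line with tiny activity. The lattice points are filtered and then rounded, so their line receives almost no backward signal. On each line the product is tiny, and rescaling makes both factors small. A continuous network cannot round every input, so we switch the final rounding off on rare ambiguous inputs. The output remains exact in all cases.

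The derivative $\partial y_t/\partial x_{t-k}$ is still exactly $g_k$. The protection therefore does not make gradients to past inputs vanish, as robust latching does [14].

Protecting an analog value with a nonlinear code is an old idea [15]. The split into a quantized part and a remainder appears in hybrid digital–analog coding [16], and related mechanisms have been proposed for neural memory [17, 18]. We also use the folding construction of Telgarsky [19]. Our contribution is an exact recurrent implementation whose sensitivity, over all entries of $W$, meets Theorem 2 up to a constant.

### 4.2 Resonance determines the least sensitivity

**Theorem 4.** *Let $g=(g_0,\dots,g_T)$ with $T\ge2$ and $\|g\|=1$. There are two ReLU networks that compute $g$, both with $\|u\|,\|c\|\le2$, such that:*

*(a) The first has $S\le C\,R(g)$.*

*(b) The second has at most $CT$ neurons, $\|W\|_{\rm op}\le C$, $\|b\|\le C\sqrt{\log T}$, and $S\le C(\log T)^4R(g)$.*

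The networks are defined in Appendix A and analyzed in Appendix B.4. Let $S_*(g)$ be the infimum of $S$ over all networks (1) that compute $g$ with $\|u\|,\|c\|\le2$, whatever their width and activation.

**Corollary 5.** *For every filter of finite length and unit norm,*

$$\tfrac1{16}R(g)\le S_*(g)\le C\,R(g)\qquad\text{and}\qquad S_*(g)\le C\sqrt{S_{\rm lin}(g)} .$$

*Proof.* The first claim combines Theorems 2 and 4(a). Young's inequality gives $R(g)\le2(\sum_k|g_k|)^2$. Carlson's inequality [20] states that $(\sum_k|g_k|)^4\le\pi^2\sum_kg_k^2\sum_k(k+1)^2g_k^2$. Theorem 1 now gives the second claim. ∎

The gain can be much larger than this square root:

| Filter of unit norm | $S_{\rm lin}$ | $S_*$ |
|---|---|---|
| Delay by $T$ steps | $(T+1)^2$ | $\Theta(1)$ |
| $T$ coefficients $\pm T^{-1/2}$ with independent fair signs | $\Theta(T^2)$ | $\Theta(1)$ on average |
| Moving average of length $T$ | $\Theta(T^2)$ | $\Theta(T)$ |

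The linear upper bounds come from the shift register, which has $S_W=(T+1)\sum_k(k+1)g_k^2$. In the second row, the mean of $R(g)$ is $3-1/T$.

## 5 Conclusion

For finite scalar filters and white Gaussian inputs, the curse of memory has two sources. The first is delay. Every linear network pays for it, and dense connectivity offers no substantial relief, but a ReLU network can avoid it. The second is resonance, which no activation can remove while the input and readout weights stay bounded. A single linear neuron ties its delay to its bandwidth, so the two sources cannot be told apart in that model. Once they are separated, we see that the flattest solutions of a linear task, as measured by the Hessian trace, can be nonlinear.

## Limitations

Theorem 4 proves existence, and we do not claim that training finds these networks. Sensitivity is a derivative at one point, and we give no guarantee for perturbations of fixed size. The hidden states of our networks can be very sensitive even though the output is not. A small Hessian trace bounds the largest curvature but does not imply good conditioning.

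Part (a) of Theorem 4 does not bound the width or the recurrent weights, and we do not know whether part (b) needs a logarithmic loss. We have not determined the least sensitivity for unbounded input and readout weights, correlated inputs, or nonlinear teachers.

---

# Appendix

## A Definition of the ReLU networks

Let $m$ be a sufficiently large integer with $2^m\ge T$. Put $s=2^{-m}$ and $\Delta=s^{18}$, and let $M$ be a power of two in $[30\sqrt m,60\sqrt m]$. A standard Gaussian exceeds $M-3$ in absolute value with probability at most $s^{400}$. We write $v_+=\max(v,0)$.

### A.1 Building blocks

A *wire* is a pair of neurons $(v+o)_+$ and $(-v-o)_+$. It holds the value $v$, which later neurons read as the difference of the pair minus $o$. The offset $o\in(0,s)$ only serves to avoid the kink of the ReLU. Each connection takes one time step, and we insert wires so that signals arrive together. An absolute value $|v|=v_++(-v)_+$ takes one layer.

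To *amplify* by $2^j$, network (a) multiplies the next weights by $2^j$. Network (b) uses a chain of $j$ wires, each of which doubles the value.

We need three continuous piecewise linear functions: a remainder $r$, a flag $p\ge0$ and a check $e$. They must have the following properties.

- **(P1)** If $p(x)<\Delta/2$, then $|x|\le M$, $|r(x)|\le\Delta$ and $x-r(x)\in\Delta\mathbb Z$.
- **(P2)** If $z\in\Delta^2\mathbb Z$ and $|z|\le M-\frac12$, then $e(z)=0$ and $e'(z)=1$.
- **(P3)** Everywhere, $|r(x)|,|e(x)|\le3(|x|+1)$. For standard Gaussian $x$, we have $\Pr(p(x)>0)\le Cs^{16}$ and $\mathbb E\,p(x)^4\le Cs^4$.

**Network (a): constant depth.** For $d\in\{\Delta,\Delta^2\}$, let $\ell=(1-s^{16})d/2$. For each integer $|i|\le M/d$, define the *cell* neuron

$$n_i(x)=\Big(1-\frac{(x-id-\ell)_++(id-\ell-x)_+}{d/2-\ell}\Big)_+ .$$

We call its two inner neurons *comparators*. The cell equals 1 on the plateau $|x-id|<\ell$, and it vanishes when $|x-id|\ge d/2$. At most one cell is active, and for that cell $|id|\le2|x|$.

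Set $Q_d(x)=\sum_i id\,n_i(x)$, $r(x)=x-Q_\Delta(x)$ and $e(z)=z-Q_{\Delta^2}(z)$. The points of $(-M,M)$ that lie on a plateau for $d=\Delta$ form an open set of Gaussian measure at least $1-Cs^{16}$. Choose a continuous piecewise linear $p:\mathbb R\to[0,1]$ that equals 1 outside this set and vanishes with probability at least $1-2Cs^{16}$. One hidden layer computes $p$. Properties (P1)–(P3) follow.

**Network (b): bounded weights.** Let $\omega_0(x)=x$ and $\omega_j=|\omega_{j-1}|-M2^{-j}$. For $j\ge2$ and $d=4M2^{-j}$, write $\Lambda_d=\omega_j$. Induction gives

$$\Lambda_d(x)=d/4-\operatorname{dist}(x,d\mathbb Z)\ \text{ for }|x|\le M,\qquad|\Lambda_d(x)|\le d/4+(|x|-M)_+\ \text{ for all }x .$$

Set $A=\Lambda_{2\Delta}(x-\Delta/2)$ and, by amplification, $B=s^{-16}\Lambda_{2\Delta}(x)$. Define

$$r(x)=\tfrac12\big(|B+A|-|B-A|\big),\qquad e(z)=\Lambda_{\Delta^2}(z-\Delta^2/4),$$

$$p(x)=(\Delta-|B|)_++(x-M+1)_++(-x-M+1)_+ .$$

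Suppose that $|x|\le M-\frac12$, and write $x=i\Delta+\varrho$ with $|\varrho|\le\Delta/2$. Then

$$A=(-1)^i\varrho,\qquad B=(-1)^is^{-16}(\Delta/2-|\varrho|).$$

If $p(x)<\Delta/2$, these formulas apply and $|B|>\Delta/2\ge|A|$. Hence $r(x)=A\operatorname{sign}B=\varrho$, which is (P1). Property (P2) follows from the formula for $\Lambda_d$. The flag is positive only if $|x|>M-1$ or $x$ lies within $s^{16}\Delta$ of $\Delta(\mathbb Z+\frac12)$. Together with $|r|\le|A|$, this gives (P3). These blocks use $O(m)$ neurons.

### A.2 Assembly

Let $L$ be the number of time steps spent outside the long lines described below. It is a universal constant in (a), and it is $O(m)$ in (b). Put $f_k=g_k$ for $k\ge L$ and $f_k=0$ otherwise. Let $\hat f_k$ be $f_k$ rounded towards zero to a multiple of $\Delta$. With $r_t=r(x_t)$ and $q_t=x_t-r_t$, define

$$z_t=\sum_k\hat f_kq_{t-k},\qquad w_t=\sum_k(f_k-\hat f_k)q_{t-k}+\sum_kf_kr_{t-k}.$$

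Their sum is the Gaussian variable $v_t=\sum_kf_kx_{t-k}$. For $\vartheta\in(\frac14,\frac12)$ and $M'\in(M-2,M-1)$, define

$$a_t=s\Big(\vartheta\Delta-\sum_{k=L}^Tp(x_{t-k})-(z_t-M')_+-(-z_t-M')_+\Big).$$

The *gate* is $\Gamma(a,e)=\big(2a-(a-e)_+\big)_+-a_+$. It equals 0 if $a\le0$, and it equals $e$ if $|e|<a$. We call it *open* when $a_t>0$, and *closed* otherwise. The output is

$$y_t=\sum_{k<L}g_kx_{t-k}+z_t+w_t-\Gamma\big(a_t,e(z_t)\big). \tag{2}$$

The following acyclic network implements (2).

1. The *input wire* holds $x_t$, with no offset.
2. The *head* is a chain of wires that supplies the lags $k<L$.
3. The *input block* computes $r_t$ and $p(x_t)$ from the input wire, and amplifies $r_t$ to $r_t/s$.
4. Three *long lines* of wires carry $sq_t$, $r_t/s$ and $p(x_t)$. The first begins with its own wires carrying $sx_t$, from which $sr_t$ is subtracted when it is ready.
5. The *output block* reads $sz_t$, $w_t$ and $s\sum_kp(x_{t-k})$ from the long lines. It first amplifies $sz_t$ to $z_t$. Only then does $z_t$ branch towards $e(z_t)$, $a_t$ and the output.
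6. The *output wire* holds $y_t$, with no offset, and $c$ reads its difference.

If $f=0$, we keep only parts 1, 2 and 6. The initial state is the state reached under zero input.

**The network computes $g$.** If the gate is open, (P1) gives $z_t\in\Delta^2\mathbb Z$, and the definition of $a_t$ gives $|z_t|\le M-\frac12$. Then $e(z_t)=0$ by (P2). The last term of (2) therefore vanishes on every input.

**Size of the weights.** The only entries of $u$ that can be nonzero are $\pm1$ and $\pm g_0$. The nonzero entries of $c$ are $\pm1$. Hence $\|u\|,\|c\|\le2$.

Network (b) has $O(T+m)$ neurons and $\|b\|\le CM$. A bounded number of rows of $W$ read sums from the head and the long lines, and each has bounded Euclidean norm. The rest of $W$ has bounded entries, with a bounded number of nonzero ones in each row and column. Hence $\|W\|_{\rm op}\le C$.

## B Theory

### B.1 Useful lemmas

We use three classical inequalities.

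- **Littlewood–Paley** [21, Ch. XIV]. If $\gamma$ is analytic near the closed unit disc, then $\mathbb E_\zeta\big(\int_0^1(1-r)\|\gamma'(r\zeta)\|^2\mathrm dr\big)^2\le C\,\mathbb E_\zeta\|\gamma(\zeta)\|^4$. The scalar statement extends to $\mathbb C^n$ with $C$ independent of $n$. To see this, apply it to a Gaussian combination of the coordinates and use Jensen's inequality.
- **Hardy–Littlewood** [21, Ch. IV]. If $\varphi\ge0$ on the circle and $\varphi^*$ is the radial maximum of its Poisson integral, then $\|\varphi^*\|_{L^2}\le C\|\varphi\|_{L^2}$.
- **Gebelein** [22, Ch. 10]. If $X$ and $Y$ are jointly Gaussian and each is a standard Gaussian vector, then $|\operatorname{Cov}(H(X),H(Y))|\le\|\mathbb E XY^\top\|_{\rm op}\operatorname{Var}H(X)$ for every square-integrable $H$.

The next lemma shows that pointwise nonlinearities do not create much additional resonance.

**Lemma 6.** *Let $(x_t)_{t\in\mathbb Z}$ be independent standard Gaussians. Let $f,\kappa$ be finitely supported real sequences on $\mathbb Z$ of norm at most one, and let $V=\kappa*x$. Let $|\psi|\le1$, and let $\phi$ be 1-Lipschitz with $|\phi(0)|\le M_0$, where $M_0\ge1$. Then*

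$$\mathbb E\Big(\sum_kf_k\,\psi(x_{-k})\,\phi(V_{-k})\Big)^2\le CM_0^2\big(1+R(f)+\|\kappa*\kappa\|^2\big).$$

*Proof.* Write $V_t=\kappa_0x_t+\nu V_t'$, where $0\le\nu\le1$, $V'=\kappa'*x$, $\kappa_0'=0$ and $\|\kappa'\|=1$. Then $(x_t,V_t')$ is a standard Gaussian vector. Split

$$\psi(x_t)\phi(V_t)=\psi(x_t)\phi(\kappa_0x_t)+H_t,\qquad|H_t|\le\nu|V_t'| .$$

The first terms are independent across time, so their weighted sum has second moment at most $(M_0+1)^2(1+(\sum f_k)^2)$. The squared mean of $\sum_kf_kH_{-k}$ is at most $(\sum f_k)^2$.

Its variance is $\sum_j\rho_j\operatorname{Cov}(H_0,H_j)$, where $\rho$ is the autocorrelation of $f$. Parseval's identity gives $\|\rho\|=\|f*f\|$. By Gebelein's inequality, $|\operatorname{Cov}(H_0,H_j)|$ is at most $\nu^2$ times the sum of the four absolute covariances between $(x_0,V_0')$ and $(x_j,V_j')$. As sequences in $j$, these covariances have norms $1,1,1$ and $\|\kappa'*\kappa'\|$.

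The sequence $\nu\kappa'$ is $\kappa$ with its zeroth entry removed, so $\nu^2\|\kappa'*\kappa'\|\le\|\kappa*\kappa\|+3$. By Cauchy–Schwarz, the variance is at most $\|f*f\|(6+\|\kappa*\kappa\|)$. ∎

### B.2 Linear networks: proof of Theorem 1

Let $\alpha(z)=(I-zW^\top)^{-1}c$ and $\beta(z)=(I-zW)^{-1}u$, so that $\mathrm d_WG=z\alpha\beta^\top$. Parseval's identity and the resolvent identity give

$$S_W=\mathbb E_\zeta\|\alpha(\zeta)\|^2\|\beta(\zeta)\|^2,\qquad\alpha(z)^\top\beta(w)=\frac{F(z)-F(w)}{z-w}. \tag{3}$$

In particular $\alpha^\top\beta=F'$, so $S_W\ge\mathbb E_\zeta|F'|^2=\sum_k(k+1)^2g_k^2$.

**Lower bound.** Restrict the network to the invariant subspace spanned by the vectors $W^ku$, using an orthonormal basis. This preserves $g$ and increases neither $\|\alpha\|$ nor $\|\beta\|$. We may thus assume that the vectors $\beta(z)$ span $\mathbb C^n$.

The kernel in (3) is symmetric in $z$ and $w$. If $\sum_ia_i\beta(z_i)=0$, then

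$$\sum_ia_i\alpha(z_i)^\top\beta(w)=\alpha(w)^\top\sum_ia_i\beta(z_i)=0\quad\text{for all }w,$$

and hence $\sum_ia_i\alpha(z_i)=0$. There is therefore a matrix $Y$ with $\alpha=Y\beta$, and the same symmetry gives $Y=Y^\top$.

Take a Takagi factorization $Y=U^\top\Sigma U$, with $U$ unitary and $\Sigma$ nonnegative and diagonal. Put $\gamma=\Sigma^{1/2}U\beta$. Then

$$\gamma(z)^\top\gamma(w)=\frac{F(z)-F(w)}{z-w},\qquad\|\gamma\|^2=\langle\Sigma U\beta,U\beta\rangle\le\|\alpha\|\,\|\beta\| .$$

Applying $\partial_z\partial_w$ at $w=z$ gives $F'''=6\gamma'^\top\gamma'$, so $|F'''|\le6\|\gamma'\|^2$. Let $J(\zeta)=\int_0^1(1-r)|F'''(r\zeta)|\,\mathrm dr$. The Littlewood–Paley inequality yields

$$\mathbb E_\zeta J^2\le C\,\mathbb E_\zeta\|\gamma\|^4\le CS_W .$$

Since also $g_0^2+g_1^2\le S_W$, we obtain $D(g)\le CS_W$.

**A continuum of diagonal neurons.** Let $H=F'''-6g_2$, so that $H(0)=0$. Let $\mathrm dA$ be area measure, and let $\nu$ be the uniform probability measure on $|\lambda|=\frac12$. Define a finite complex measure on the disc by

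$$\mathrm d\mu(\lambda)=\lambda^{-2}H(\bar\lambda)(1-|\lambda|^2)^2\,\frac{\mathrm dA}{2\pi}+(g_0+g_1\lambda^{-1}+g_2\lambda^{-2})\,\mathrm d\nu .$$

For $k\ge3$, we have $\int|\lambda|^{2k-4}(1-|\lambda|^2)^2\frac{\mathrm dA}{2\pi}=\frac1{(k-1)k(k+1)}$. Orthogonality of the monomials then gives $\int\lambda^k\,\mathrm d\mu=g_k$ for all $k\ge0$.

The function $P(z)=\int|1-\lambda z|^{-2}\,\mathrm d|\mu|(\lambda)$ is continuous on the closed disc, by dominated convergence. We claim that

$$\mathbb E_\zeta P(\zeta)^2\le C\,D(g). \tag{4}$$

Let $\varphi\ge0$ on the circle. Since $(1-|\lambda|^2)/|1-\lambda\zeta|^2$ is the Poisson kernel at $\bar\lambda$, Fubini's theorem gives

$$\mathbb E_\zeta[\varphi P]\le C(|g_0|+|g_1|+|g_2|)\,\mathbb E_\zeta\varphi+2\,\mathbb E_\zeta\Big[\varphi^*(\zeta)\int_0^1\frac{1-r}{r}|H(r\zeta)|\,\mathrm dr\Big].$$

Cauchy's formula, averaged over radii in $[\frac58,\frac78]$, gives $|F'''|\le C\,\mathbb E_\zeta J$ on $|z|\le\frac12$. The same bound follows for $|g_2|$ and, by the maximum principle, for $|H(z)/z|$ on that disc. The inner integral is therefore at most $2J(\zeta)+C\,\mathbb E_\zeta J$. The maximal inequality and duality prove (4).

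**Finite diagonal networks.** Partition a disc $|\lambda|\le\varrho<1$ into small sets $E_j$. Choose $\lambda_j\in E_j$, and take $W=\operatorname{diag}(\lambda_j)$ and $u_j=c_j=\mu(E_j)^{1/2}$. For a fine enough partition, $\|\alpha\|^2=\|\beta\|^2\le2P$ on the circle. Hence $S_W\le CD(g)$ by (3) and (4).

The sequence $(\lambda^k)_k$ has norm $(1-|\lambda|^2)^{-1/2}$, which is $|\mu|$-integrable. The filters thus converge to $g$ in $\ell^2$ as the partitions are refined and $\varrho\to1$.

**An exact realization.** Let $\mathcal V$ be the closed span of the monomials $\lambda^k$ in $L^2(|\mu|)$, and let

$$\mathcal K=\Big\{v\in\mathcal V:\int\lambda^kv\,\mathrm d\mu=0\text{ for all }k\ge0\Big\}.$$

Both spaces are invariant under multiplication by $\lambda$, and $\mathcal K$ contains all but finitely many monomials. Multiplication by $\lambda$ therefore induces a nilpotent operator $W$ on the finite-dimensional Hilbert space $\mathcal V/\mathcal K$.

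Take the class of $1$ as the input vector and $v\mapsto\int v\,\mathrm d\mu$ as the readout. This network computes $g$. For $|z|<1$, the vector $\beta(z)$ is the class of $(1-\lambda z)^{-1}$, and $\alpha(z)$ represents the functional $v\mapsto\int v\,(1-\lambda z)^{-1}\mathrm d\mu$. Both have squared norm at most $P(z)$, and this extends to the circle by continuity. Equations (3) and (4) give $S_{\rm lin}(g)\le CD(g)$. ∎

For the example with $n$ time scales in Section 2, each coefficient contributes at most $C$ to $J$, so $J\le Cn$. Conversely, the coefficient $g_{2^j}$ forces $\mathbb E_\zeta|F'''(r\zeta)|\ge4^j/C$ when $1-r\in[2^{-j-1},2^{-j}]$. Hence $\mathbb E_\zeta J\ge n/C$.

### B.3 Lower bounds for every activation

**Proof of Theorem 2.** The network with recurrent matrix $W+\eta uc^\top$ behaves as the original network does on the input $x_t^\eta=x_t+\eta y_{t-1}^\eta$. Its output therefore satisfies

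$$y_N^\eta=\sum_{t=1}^Ng_{N-t}\,(x_t+\eta y_{t-1}^\eta).$$

The derivative at $\eta=0$ is

$$Z^*=\sum_{k\le N-2}(g*g)_k\,x_{N-k-1}.$$

It also equals $u^\top(\mathrm d_Wy_N)c$, so $|Z^*|\le\|u\|\|c\|\|\mathrm d_Wy_N\|$. In the same way, $u^\top\mathrm d_by_N=\sum_{k<N}g_k$. Square, take expectations and let $N\to\infty$. ∎

**Proof of Theorem 3.** Each $y_t$ is a Lipschitz function of $x_1,\dots,x_t$. Induction on $t$ gives $x_t^\eta=x_t+\eta y_{t-1}+O(\eta^2)$. By Rademacher's theorem, almost surely

$$Z:=u^\top(\mathrm d_Wy_N)c=\sum_{t=1}^Ny_{t-1}\,\partial_{x_t}y_N .$$

The same sum for the teacher $y^*$ is $Z^*$. Let $\rho^2=\mathbb E(Z^*)^2$. We may assume $\rho>0$ and write $\xi=Z^*/\rho=\sum_ta_tx_t$, with $\sum_ta_t^2=1$.

We test $Z$ against $\sin\xi$. By causality, $y_{t-1}$ does not depend on $x_t$. Gaussian integration by parts therefore removes every derivative of the student:

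$$\mathbb E[Z\sin\xi]=\mathbb E[y_NB(y)],\qquad B(v)=\sin\xi\sum_{t=1}^Nx_tv_{t-1}-\cos\xi\sum_{t=1}^Na_tv_{t-1}.$$

For any causal process $v$, the terms $x_tv_{t-1}$ are orthogonal. Applying Cauchy–Schwarz to the second sum, we get

$$\|B(v)\|_{L^2}\le2\Big(\sum_{t<N}\mathbb Ev_t^2\Big)^{1/2}.$$

For the teacher, $\mathbb E[y_N^*B(y^*)]=\rho\,\mathbb E[\xi\sin\xi]=\rho e^{-1/2}$. Since $B$ is linear,

$$\big|\mathbb E[y_NB(y)]-\mathbb E[y_N^*B(y^*)]\big|\le\varepsilon\|B(y)\|_{L^2}+\|B(y-y^*)\|_{L^2}\le2\varepsilon(2+\varepsilon)\sqrt N .$$

Hence $\|Z\|_{L^2}\ge\rho e^{-1/2}-6\varepsilon\sqrt N$. The bound $|Z|\le\|u\|\|c\|\|\mathrm d_Wy_N\|$ completes the proof. ∎

### B.4 Signal propagation in the ReLU networks: proof of Theorem 4

Fix $t$ larger than a sufficiently large multiple of $T+L$. The network is acyclic, so the distributions below no longer depend on $t$. We call a random scalar or vector *negligible* if its $L^4$ norm is at most $C(Tm)^Cs$.

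**Differentiability.** A real random variable has at most countably many atoms. We can thus choose $M'$, then $\vartheta$, and then the offsets, so that $\pm z_t-M'$, $a_t$, $a_t-e(z_t)$ and the preactivations of all wires are almost surely nonzero. The outer neuron of the gate then also has a nonzero preactivation.

The other neurons of the input block have preactivations with finitely many zeros as functions of a Gaussian input. When the gate is open, the neurons computing $e(z_t)$ are away from their kinks. In (a), this is because $z_t$ is the center of a plateau. In (b), every folded value is an odd multiple of $\Delta^2/4$. When $a_t<0$, the gate cuts these neurons off from the output.

It follows that $y_t$ is almost surely affine in small additive perturbations of the preactivations. Let $\delta_{i,k}$ be its derivative in the preactivation of neuron $i$ at time $t-k$, and let $\bar h_\tau=(h_\tau,x_{\tau+1},1)$. The chain rule gives

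$$S=\sum_{i,j}\mathbb E\Big(\sum_k\delta_{i,k}\,\bar h_{j,t-k-1}\Big)^2+\mathbb E\|h_t\|^2, \tag{5}$$

where $k$ takes $O(T+L)$ values.

**The gate is rarely closed.** If all flags in $a_t$ vanish, (P1) gives $|w_t|\le(T+1)\Delta(M+2)\le1$. The gate is then open unless $|v_t|>M-3$. By (P3),

$$\Pr(\text{closed})\le CTs^{16}. \tag{6}$$

**Forward pass.** Properties (P1) and (P3) and Hölder's inequality give $\|r_t\|_{L^4}\le Cs^2$. All activities on the long lines are thus negligible. So are $w_t$, $a_t$, the activities in the amplifier of $r_t$ and, by (6), $e(z_t)$. The neurons of the gate are negligible as a result. In (b), $A$ and $B$ are negligible too, since $|B|\le s^2+s^{-16}(|x|-M)_+$.

Set aside for now the cells, the comparators and the hidden layer of $p$ in network (a). Every remaining entry of $\bar h$ is either negligible or a 1-Lipschitz function of a single $x_\tau$, $z_\tau$ or $y_\tau$. Since $z_\tau-v_\tau$ is negligible, entries of the second kind have the form

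$$\bar h_{j,\tau}=\phi_j\big((\kappa_j*x)_\tau\big)+\text{negligible}. \tag{7}$$

Here $\kappa_j$ is a shift of the unit impulse, of $f$ or of $g$. The function $\phi_j$ is 1-Lipschitz and $|\phi_j(0)|\le M_0$, where $M_0=1$ in (a) and $M_0=M$ in (b). There are $O(L)$ such entries.

**Backward pass.** By (2) and (P2), almost surely

$$\frac{\partial y_t}{\partial a_t}=0,\qquad\frac{\partial y_t}{\partial w_t}=1,\qquad\frac{\partial y_t}{\partial z_t}=\mathbf 1_{\rm closed}.$$

The flags therefore receive no backward signal. The wires that amplify $sz_t$ receive at most $\mathbf 1_{\rm closed}/s$, which is negligible by (6).

The derivatives of $y_t$ in the values $sq_{t-k}$ and $r_{t-k}/s$ on the long lines are

$$(f_k-\hat f_k\mathbf 1_{\rm open})/s\qquad\text{and}\qquad sf_k ,$$

or zero once these values have been read. Both are negligible.

The value $r(x_{t-k})$ produced by the input block feeds both lines, with opposite signs. Its total backward signal is

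$$f_k-(f_k-\hat f_k\mathbf 1_{\rm open})=\hat f_k\mathbf 1_{\rm open}.$$

In particular, the steep parts of $r$ never contribute. Finally, for $k\ge1$, the value $x_{t-k}$ on the input wire has backward signal $g_k$, because the network computes $g$.

Apart from the neurons set aside, only $O(L)$ neurons have a backward signal that is not negligible. Up to negligible terms, each of these signals has one of two forms, or is the sum of both in the case of the input wire.

- **Short.** We have $\sum_k\|\delta_{i,k}\|_{L^4}\le C\sqrt L$. This covers the head, where the signals are bounded by $|g_k|$ for $k<L$. It also covers the output block and the output wire, where each neuron acts on $y_t$ at a single time, with a bounded derivative.
- **Filtered.** At the time when the neuron handles $x_{t-k}$, its signal is $f_k\psi_i(x_{t-k})$, with $|\psi_i|\le1$. This covers the input block. For a neuron used to compute $r$, let $\psi_i(x)$ be the derivative of $r$ in its preactivation when $p(x)<\Delta/2$, and zero otherwise. The bound on $\psi_i$ holds in (b) because $\partial_Ar=\pm1$ and $\partial_Br=0$ on that set, and folding has slopes $\pm1$. In the amplifier of $r_t$, the function $\psi_i$ is an indicator multiplied by $\pm2^{-j}$.

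**Summing the contributions.** There are $O(T+L)$ neurons outside those set aside. By Hölder's inequality, dropping all negligible terms changes the square root of their part of (5) by at most $C(Tm)^Cs$.

A short signal paired with an entry (7) contributes at most $CLM_0^2$. By Lemma 6, a filtered signal paired with such an entry contributes at most $CM_0^2(R(f)+R(g))$.

The filter $g-f$ has $\ell^2$ norm at most one and $\ell^1$ norm at most $\sqrt L$. Young's inequality and the triangle inequality in $L^4$ of the circle give $R(f)\le C(R(g)+L)$. There are $O(L^2)$ pairs, and the last term of (5) contributes at most $CLM_0^2$. The total is at most

$$CL^2M_0^2\,\big(R(g)+L\big)+C(Tm)^Cs. \tag{8}$$

**Network (b).** No neurons were set aside, and $L$ and $M_0^2$ are both $O(m)$. Take $m=\lceil C_1\log T\rceil$, with the universal constant $C_1$ large enough that the last term of (8) is at most one. Since $R(g)\ge1$, we get $S\le C(\log T)^4R(g)$. The bounds on the width and the weights follow from Appendix A.2.

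**Network (a).** Here $L$ and $M_0$ are constants, and we let $m\to\infty$ with $g$ fixed. Expression (8) is then at most $CR(g)+o(1)$. It remains to handle the neurons set aside.

The hidden layer of $p$ has zero backward signal, and so do the comparators. Indeed, when the gate is open, the comparators of an active cell are inactive, and every other comparator feeds an inactive cell. When the gate is closed, neither quantizer receives a backward signal. We multiply the incoming weights and biases of all these neurons by a small positive number, and divide their outgoing weights by it. This makes their joint activity negligible and changes no other activity or backward signal.

We treat the cells of each quantizer as one vector-valued neuron. Its activity has norm at most one. The backward signal of the output cells is short, since it acts at a single time and has norm at most $2|z_t|$. Up to a negligible term, the backward signal of the input cells is $f_k\psi(x_{t-k})$. Here the vector $\psi(x)$ is supported on the cell containing $x$, and $\|\psi(x)\|\le2|x|$.

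By Hölder's inequality, the new terms of (5) with a negligible factor contribute $o(1)$, and those with a short signal contribute $O(1)$. The cells also add at most 2 to $\mathbb E\|h_t\|^2$.

A bounded number of terms remain. Each has the form $\mathbb E\|\sum_kf_kX_k\|^2$, where $X_k$ is the outer product of a backward factor and an activity. At least one of these two factors belongs to a group of cells, and $\mathbb E\|X_k\|^4\le C$.

For $k\ne l$, the inner product $\langle X_k,X_l\rangle$ vanishes unless the same cell is active at two distinct times. This requires $|x_\tau-x_{\tau'}|\le\Delta$ or $|z_\tau-z_{\tau'}|\le\Delta^2$ for the corresponding indices $\tau\ne\tau'$. As $m\to\infty$, we have $z_\tau\to v_\tau$ in $L^4$. Moreover, $v_\tau-v_{\tau'}$ is a nondegenerate Gaussian, because $f$ is nonzero and finitely supported. Both events thus have vanishing probability, and

$$\mathbb E\Big\|\sum_kf_kX_k\Big\|^2=\sum_kf_k^2\,\mathbb E\|X_k\|^2+o(1)\le C+o(1).$$

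For $m$ large enough, we conclude that $S\le C\,R(g)$. ∎
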